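\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Learning under Target Shift: A Sharp Universal Lower Bound\\ and a Converse to Importance Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under an identifiable target shift with finitely many labels, $n$ unlabeled test inputs suffice to correct a predictor up to an excess risk of order $1/n$. We show that continuous outputs rule out this rate. If the outputs are $d$-dimensional and there is one output value that the input never reveals, then the minimax excess risk is at least $c(\log n)^d/n$. The conditional distribution of the input is otherwise arbitrary. The bound holds even if the training distribution is known and the density ratio is smooth, and geometric inputs attain it. In the language of empirical Bayes, this proves for every exponential family a conjecture of Singh (1979), which Polyanskiy and Wu (2021) proved for the normal model. For scalar outputs we also determine how much easier regression can be than density ratio estimation. The regression function can be learned if and only if the ratio can. Excess risks of order $\log n/n$, $n^{-\beta}$ and $(\log n)^{-\beta}$ imply that a ratio of smoothness $s$ can be estimated in $L^2$ at the rates $(\log n)^{-s}$, $(\log\log n)^{-s}$ and $(\log^* n)^{-s}$, respectively, and none of these implications can be improved.

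\medskip\noindent\textbf{Keywords:} Learning theory, target shift, density ratio estimation, minimax lower bound, empirical Bayes, ill-posed inverse problem
\end{abstract}

\section{Introduction}

A predictor is often trained on one population and used on another. Under \emph{target shift}, the two populations share the conditional distribution of the input given the output, which we call the \emph{channel}, and differ in the distribution of the output (Saerens et al., 2002; Zhang et al., 2013). The shift is described by the ratio of the two output densities. Test outputs are not observed, so everything about this ratio has to be learned from unlabeled test inputs.

For discrete outputs the cost of doing so is well understood. The ratio is a vector that solves a linear system. If the class-conditional distributions are linearly independent, $n$ test inputs contribute a squared error of order $1/n$ (Lipton et al., 2018; Garg et al., 2020).

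For continuous outputs the linear system becomes an ill-posed integral equation. Liu and Guo (2026) solve it by spectral regularization, prove a finite-sample rate under a source condition, and bound the error of importance-weighted regression in terms of the error of the ratio. Their guarantee needs many more samples for the ratio than for the regression. They ask whether other methods can weaken the regularity assumptions or reduce this sample requirement.

Two basic questions lie behind theirs. How small can the cost of adaptation be when the outputs are continuous? And is it necessary to learn the density ratio at all? An analysis of one estimator cannot answer either question, and neither can a lower bound that is free to choose an unfavorable channel. We answer both by inequalities that hold for each channel separately.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item \textbf{A sharp universal lower bound.} For every channel that leaves one output value unrevealed, the minimax excess risk is at least $c(\log n)^d/n$. For any fixed method, a faster rate fails at a generic density ratio. The geometric channel attains the bound.
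\item \textbf{A lower bound from the spectrum alone.} We bound the excess risk from below in terms of the singular values of the channel, with no knowledge of its singular functions. This extends the lower bound known for Gaussian inputs to all sub-Gaussian exponential families and all dimensions.
\item \textbf{A trade-off between the two estimation problems.} For scalar outputs, if the ratio can be resolved down to scale $1/J$ and no further, the excess risk is at least $cJn^{-1+c/J}$. A ratio that is very hard to estimate slows down regression, and so does one that is very easy to estimate.
\item \textbf{A converse to importance weighting.} For scalar outputs, any rate for regression, achieved by any method, implies an explicit rate for the ratio in $L^2$. No source condition is needed, and examples show that the implied rates are sharp.
\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:main} gives the setting and the four theorems. Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:proofs} contains the proofs.

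\section{Problem Setting and Main Results}\label{sec:main}

Let $\cX$ be a measurable space and $\cY=[-1,1]^d$. The training distribution $P$ on $\cX\times\cY$ has marginals $P_X$ and $P_Y$. For a function $h$ on $\cY$, write
\[
Ah(x)=\E_P[h(Y)\mid X=x],\qquad \bar h=\E_P[h(Y)],
\]
using a fixed regular conditional distribution. Under target shift the test distribution is $\eta(y)P(dx,dy)$, where the density ratio satisfies $\eta\ge0$ and $\bar\eta=1$. The test input distribution and the test regression function are
\[
Q_\eta=(A\eta)\,P_X,\qquad f_\eta=\frac{A(y\eta)}{A\eta}.
\]
Thus $f_\eta$ minimizes the $\eta$-weighted squared loss, and it does not change when $\eta$ is multiplied by a constant. The excess test risk of a predictor $f$ is $\|f-f_\eta\|^2_{L^2(Q_\eta)}$.

\subsection{Minimax Risks and Assumptions}

Fix an integer $s>d/2$. The Sobolev space $H^s=H^s(\cY)$, with norm $\|\cdot\|_s$, is a reproducing kernel Hilbert space and an algebra. We consider the ratios
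\[
\cW=\{\eta\in H^s:\ \bar\eta=1,\ \|\eta-1\|_s\le\rho\},
\]
where $\rho>0$ is small enough that $1/2\le\eta\le3/2$ on $\cW$. Lower bounds for $\cW$ apply to every larger class. Given $n$ independent inputs $X_1',\dots,X_n'$ from $Q_\eta$, the minimax risks for regression and for the ratio are
\[
R_n=\inf_{\hat f}\sup_{\eta\in\cW}\E\|\hat f-f_\eta\|^2_{L^2(Q_\eta)},\qquad
E_n=\inf_{\hat\eta}\sup_{\eta\in\cW}\E\|\hat\eta-\eta\|^2_{L^2(P_Y)}.
\]
The distribution $P$ is fixed. Estimators may depend on it and may be randomized. Our lower bounds therefore hold whatever the number of labeled training pairs.

\begin{assumption}[Continuous outputs]\label{a1}
$P_Y$ has a Lebesgue density on $\cY$ that is bounded above and bounded away from zero.
\end{assumption}

\begin{assumption}[One unrevealed output value]\label{a2}
There are an interior point $y_0\in\cY$ and $v_0>0$ such that $\E_P[|Y-y_0|^2\mid X]\ge v_0$ almost surely.
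\end{assumption}

\begin{remark}
Assumption~\ref{a2} fails only if every interior output value is determined to arbitrary precision by suitable inputs. It holds in each of the following cases.
\begin{enumerate}
\item[(a)] The conditional density of $Y$ given $X$ is uniformly bounded.
\item[(b)] The channel is an exponential family with natural parameter $y$ and any base measure. More generally, the natural parameter may be $(t_1(y_1),\dots,t_d(y_d))$ with monotone $t_l$. The conditional density of $Y$ is then a function monotone in $y_1$ times a factor in $[1/L,L]$, for some $L$. Hence $P(|Y_1|\le\frac12\mid X)\le2L^2P(|Y_1|\ge\frac12\mid X)$, and $y_0=0$ works.
\item[(c)] $d=1$ and $X=Y+Z$, where the independent noise $Z$ has a positive, continuous, unimodal density. The argument of (a) applies when $X$ is within distance $1$ of the mode, and that of (b) applies otherwise.
\end{enumerate}
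The assumption cannot be dropped from Theorem~\ref{t1} below. If $X$ equals $Y$ with probability $1/2$ and is erased otherwise, only the test mean of $Y$ has to be estimated, and $R_n=O(1/n)$.
\end{remark}

Positive constants $c,C$ may change from line to line. They, and the meaning of ``large $n$'', depend only on $d,s,\rho$ and the constants in the hypotheses in force.

\subsection{Main Results}

The first theorem identifies the fastest rate that any such channel permits.

\begin{theorem}\label{t1}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}
\item[(i)] For all large $n$,
\[
R_n\ge c\,\frac{(\log n)^d}{n}.
\]
\item[(ii)] Let $r_n=o((\log n)^d/n)$. For every sequence of estimators, the ratios at which the expected excess risk is $O(r_n)$ form a meager subset of the complete metric space $\cW\subset H^s$.
\item[(iii)] The geometric channel $P(X=x\mid Y=y)=\prod_{l=1}^d(1-z_l)z_l^{x_l}$, with $x\in\mathbb N_0^d$ and $z_l=(2+y_l)/4$, satisfies Assumption~\ref{a2} and has $R_n\le C(\log n)^d/n$ for $n\ge2$.
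\end{enumerate}
\end{theorem}

More can be said when the spectrum of the channel is known. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A:H^s\to L^2(P_X)$, and let $D_k=\binom{k+d}{d}$ be the dimension of the space of polynomials of degree at most $k$.

\begin{theorem}\label{t2}
Under Assumption~\ref{a1}, for all $n,k\ge1$,
\begin{equation}\label{eq:spectral}
1+\frac{nR_n}{k^d}\ \ge\ c\prod_{i=1}^{D_k}\Big(\sigma_i^2+\frac1n\Big)^{-\frac{d+1}{d\,k\,D_k}}.
\end{equation}
In particular, suppose that the channel has density $e^{\langle x,y\rangle-\psi(y)}$ with respect to some measure on $\mathbb R^d$, and that $\E_P|X|^{2j}\le(Lj^{2-\beta})^j$ for all $j\ge1$, where $0<\beta\le2$. Then for large $n$,
\begin{equation}\label{eq:expfam}
R_n\ge\frac cn\Big(\frac{\log n}{\log\log n}\Big)^{d+\beta}.
\end{equation}
\end{theorem}

One can take $\beta=1$ for sub-Gaussian inputs and $\beta=2$ for bounded inputs.

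We next compare regression with ratio estimation, for scalar outputs. Define the \emph{resolution}
\[
J_n=E_n^{-1/(2s)}.
\]
It is at least $1$. Up to constants, it is the polynomial degree whose approximation error over $\cW$ equals the best achievable error for the ratio.

\begin{theorem}\label{t3}
Let $d=1$ and suppose that Assumptions~\ref{a1} and~\ref{a2} hold. For all large $n$,
\begin{equation}\label{eq:tradeoff}
c\,\frac{J_n}{n}\,n^{c/J_n}\ \le\ R_n\ \le\ C\,J_n^{-2s}.
\end{equation}
For every $0<\vartheta<1/(2s+3)$, some distribution satisfying both assumptions has $J_n\asymp nR_n\asymp n^{\vartheta}$, and so attains the lower bound.
\end{theorem}

The upper bound in \eqref{eq:tradeoff} is the usual propagation of the ratio error. The lower bound has two factors. The factor $J_n/n$ is the cost of learning the features of the shift that are visible in the inputs. The factor $n^{c/J_n}$ is the cost of ill-posedness. Their product is smallest when $J_n\asymp\log n$, which explains Theorem~\ref{t1}.

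The last theorem is the converse to error propagation, and it does not need Assumption~\ref{a2}. Put
\[
n_0=n,\qquad n_{j+1}=\big\lfloor\min\{n_j/2,\ 1/R_{n_j}\}\big\rfloor,
\]
stop when the value $0$ is reached, and let $K(n)$ be the largest $j$ with $n_j\ge1$. We write $\log^*n$ for the number of times the logarithm must be applied to bring $n$ below $1$.

\begin{theorem}\label{t4}
Let $d=1$ and suppose that Assumption~\ref{a1} holds.
\begin{enumerate}
\item[(i)] $J_n\ge cK(n)$ for all $n$. The following are equivalent: $R_n\to0$; $E_n\to0$; $A$ is injective on $H^s$.
\item[(ii)] In each row of the table, $R_n=O(r_n)$ implies $E_n=O(k_n^{-2s})$.
\begin{center}
\begin{tabular}{ll}
\toprule
$r_n$ & $k_n$\\
\midrule
$\log n/n$ & $\log n$\\
$(\log n)^\beta/n$, \ $\beta>1$ & $\log n/\log\log n$\\
$n^{-\beta}$, \ $0<\beta<1$ & $\log\log n$\\
$(\log n)^{-\beta}$, \ $\beta>0$ & $\log^*n$\\
\bottomrule
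\end{tabular}
\end{center}
\item[(iii)] For each row, some distribution satisfying Assumptions~\ref{a1} and~\ref{a2} has $R_n=O(r_n)$ and $E_n\asymp k_n^{-2s}$.
\end{enumerate}
\end{theorem}

\section{Related Work and Discussions}\label{sec:related}

\subsection{Discrete and Continuous Target Shift}

Lipton et al.\ (2018) and Garg et al.\ (2020) give finite-sample guarantees for discrete outputs. Maity et al.\ (2022) find minimax classification rates over smoothness classes of class-conditional densities.

For continuous outputs, Zhang et al.\ (2013), Nguyen et al.\ (2016), Azizzadenesheli (2020) and Kim et al.\ (2024) construct estimators of the ratio, and Lee et al.\ (2023) estimate finite-dimensional parameters of the test distribution. Gogolashvili (2026) obtains minimax rates for weighted kernel ridge regression with a known ratio. Liu and Guo (2026), our starting point, prove upper bounds with an estimated ratio. Their source condition adapts the class of ratios to the channel, whereas our class is fixed. We are not aware of an earlier bound above the order $1/n$ that holds for each channel, or of an earlier rate for the ratio derived from a rate for regression.

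\subsection{Empirical Bayes Estimation}

When the channel is known, our regression problem is the empirical Bayes problem of Robbins (1956). The test output distribution is the prior, and the excess risk is the regret. Singh (1979) conjectured that regret $O(1/n)$ is unattainable in exponential families with Lebesgue densities, even when the parameter is bounded.

The closest work is Polyanskiy and Wu (2021). For compactly supported priors they prove the lower bound $c\,n^{-1}(\log n/\log\log n)^2$ in the normal and Poisson models, and show that it is sharp in the latter. This settles the conjecture for normal means. Their method perturbs the prior and compares two operators, which in our notation are $A$ and $h\mapsto A(yh)-f_1Ah$. To apply it, they diagonalize $A^*A$ for conjugate priors, using Hermite and Laguerre expansions. We take this pair of operators from their work, and replace the explicit diagonalization by inequalities valid for all channels. Theorem~\ref{t1} proves the conjecture for every exponential family, both in minimax form and for individual priors. The case $d=\beta=1$ of \eqref{eq:expfam} recovers their normal bound.

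It is also known that prediction can be much easier than recovering the prior. Normal regret is nearly parametric (Jiang and Zhang, 2009), while normal deconvolution is logarithmic (Fan, 1991). Theorem~\ref{t4} determines how large this gap can be over all channels.

\subsection{Discussions on Our Results}

The proofs rest on one observation. A good predictor forces multiplication by $y$, measured in the information norm of the experiment, to be the sum of a bounded operator and an operator of squared Hilbert--Schmidt norm $O(nR_n)$. The zeroth moment of the test outputs is known. Repeated multiplication by $y$ then shows that many higher moments can be estimated. A second inequality shows that, under Assumption~\ref{a2}, each estimable direction costs on average at least $c/n$ in excess risk. The two facts are incompatible unless $nR_n\ge c(\log n)^d$.

Several tools are classical. We use the van Trees inequality (Gill and Levit, 1995) to obtain trace bounds of the kind that Pathak et al.\ (2024) prove for linear models. We also use Gram--Schmidt along powers of an operator (Arnoldi, 1951), Carleman's resolvent inequality, linear estimation of linear functionals (Donoho, 1994), and reconstruction from moments (Talenti, 1987). The estimator in Theorem~\ref{t1}(iii) is a clipped form of Robbins's.

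Three questions remain open.
\begin{itemize}
\item We count only test inputs. This strengthens the lower bounds, but the ratio estimators behind Theorem~\ref{t4} use $P$. We do not determine how many labeled pairs can replace that knowledge.
\item When Assumption~\ref{a2} fails, the rate $1/n$ is sometimes attainable. We do not characterize the channels for which it is.
\item Theorems~\ref{t3} and~\ref{t4} concern scalar outputs, and the constant in the exponent of \eqref{eq:tradeoff} is not optimized.
\end{itemize}

\section{Proofs of Main Results}\label{sec:proofs}

We first convert the statistical risks into operator inequalities, and then derive each theorem from separate propositions about these operators. For functions on $\cX$, $\|\cdot\|$ is the norm of $L^2(P_X)$. For operators it is the operator norm.

\subsection{Proof of Theorem~\ref{t1}}

Let $M_l$ be multiplication by $y_l$. Call a separable Hilbert space $\cH\subset C^s(\cY)$ \emph{admissible} if
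\[
\|h\|_{C^s}\le b\|h\|_\cH\quad(h\in\cH),\qquad \|M_l\|_{\cH\to\cH}\le b\quad(1\le l\le d),
\]
where $b$ depends only on $d$ and $s$. We use two examples. The first is $H^{s+1}$, when $d=1$. For the second, take a cube $I_\varepsilon=y_0+[-\varepsilon,\varepsilon]^d\subset\cY$ and $0<\omega\le\varepsilon$. Let $\cH_\omega$ consist of the functions in $H^{s+d}(\mathbb R^d)$ supported in $I_\varepsilon$, with
\[
\|h\|_{\cH_\omega}^2=\omega^{-2s-d}\sum_{|\alpha|\le s+d}\omega^{2|\alpha|}\|\partial^\alpha h\|^2_{L^2(\mathbb R^d)}.
\]
The Sobolev embedding, rescaled by $\omega$, gives the first admissibility bound. The second follows from Leibniz's rule, which gives
\begin{equation}\label{eq:local}
\|M_l-y_{0,l}I\|_{\cH_\omega\to\cH_\omega}\le(s+d+1)\varepsilon .
\end{equation}

Let $\cH$ be admissible. Any orthonormal basis $(e_i)$ satisfies $\sum_i|\partial^\alpha e_i(y)|^2\le b^2$ for $|\alpha|\le s$. Hence the embedding $\cH\to H^s$ and the operator $A:\cH\to L^2(P_X)$ are Hilbert--Schmidt. With adjoints taken in $\cH$, define
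\[
S=I+nA^*A,\qquad N=\Tr(I-S^{-1})<\infty .
\]
Thus $\|S^{1/2}h\|_\cH^2=\|h\|_\cH^2+n\|Ah\|^2$. Since $\bar h=\int Ah\,dP_X$,
\begin{equation}\label{eq:mean}
|\bar h|\le\|Ah\|\le n^{-1/2}\|S^{1/2}h\|_\cH .
\end{equation}
For measurable $\phi:\cX\to\cY$, put
\[
B_l(\phi)=\sqrt n\,(AM_l-\phi_lA)S^{-1/2}:\ \cH\to L^2(P_X).
\]
Finally, fix $\rho_0>0$ such that $\|g-1\|_s\le2\rho_0$ implies $1/2\le g\le3/2$ and $g/\bar g\in\cW$.

\begin{proposition}\label{p1}
Let $\cH$ be admissible.
\begin{enumerate}
\item[(a)] If $\|g-1\|_s\le\rho_0$ and $\delta>0$, there is $\phi:\cX\to\cY$ with $|\phi-f_g|\le\delta$ and
$\sum_l\|B_l(\phi)\|_\HS^2\le C_\delta\,nR_n$.
\item[(b)] There are $w_0\ge2/3$ and an operator $\Lambda:\cH\to L^2(P_Y)$ such that $\Lambda h=w_0h$ whenever $\bar h=0$, and $\|\Lambda S^{-1/2}\|_\HS^2\le CE_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose an orthonormal basis $(e_i)$ of $\cH$ that is orthogonal in $H^s$. Let $\theta_i$ be independent with density $\zeta^{-1}\cos^2(\pi t/(2\zeta))$ on $[-\zeta,\zeta]$, whose Fisher information is $\pi^2/\zeta^2$. Put $g_\theta=g+\sum_i\theta_ie_i$. Then
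\[
\|g_\theta-g\|_s^2\le\zeta^2\sum_i\|e_i\|_s^2\le C\zeta^2 .
\]
Choose $\zeta$ so small that always $\|g_\theta-g\|_s\le\rho_0$ and $|f_{g_\theta}-f_g|\le\delta$. Then $g_\theta/\bar g_\theta$ is a random element of $\cW$.

Let $h$ be a finite linear combination of the $e_i$. The score of one test input in direction $h$ is $Ah/Ag_\theta-\bar h/\bar g_\theta$. This is the centered version of $Ah/Ag_\theta$, so its variance is at most $4\|Ah\|^2$. Lemma~\ref{l:vt} gives, for a smooth real parameter $\Psi(\theta)$ and any estimator of it,
\[
(\E\,\partial_h\Psi)^2\le\big(4n\|Ah\|^2+\pi^2\zeta^{-2}\|h\|_\cH^2\big)\,\E(\hat\Psi-\Psi)^2 .
\]
If $h\mapsto\E\,\partial_h\Psi$ is the restriction of a bounded linear functional $\Gamma$ on $\cH$, taking the supremum over $h$ yields
\begin{equation}\label{eq:vt}
\sum_i\Gamma(S^{-1/2}e_i)^2\le C_\delta\,\E(\hat\Psi-\Psi)^2 .
\end{equation}

For (a), let $\Psi$ be the $l$th coordinate of $f_{g_\theta}(x)$. Then
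\[
\partial_h\Psi=\frac{AM_lh(x)-\Psi\,Ah(x)}{Ag_\theta(x)},\qquad
\Gamma(h)=w(x)\big(AM_lh(x)-\phi_l(x)Ah(x)\big),
\]
where $w=\E[1/Ag_\theta]\ge2/3$ and $\phi=\E[f_{g_\theta}/Ag_\theta]/w$. As a weighted average of the $f_{g_\theta}$, the function $\phi$ takes values in $\cY$ and is within $\delta$ of $f_g$. Integrate \eqref{eq:vt} over $P_X$ and sum over $l$. Since $P_X\le2Q_\eta$ for $\eta\in\cW$, and a Bayes risk is at most the maximal risk, (a) follows.

For (b), take $g=1$, $\delta=1$ and $\Psi=g_\theta(y)/\bar g_\theta$. Then
\[
\Gamma(h)=\E[1/\bar g_\theta]\,h(y)-\E[g_\theta(y)/\bar g_\theta^{\,2}]\,\bar h .
\]
Call this $\Lambda h(y)$ and integrate \eqref{eq:vt} over $P_Y$.
\end{proof}

The first consequence concerns multiplication by $y_l$ in the norm defined by $S$.

\begin{proposition}\label{p2}
If $\cH$ is admissible, then $T_l=S^{1/2}M_lS^{-1/2}$ can be written as $T_l'+T_l''$, with $\|T_l'\|\le C$ and $\|T_l''\|_\HS^2\le CnR_n$.
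\end{proposition}

\begin{proof}
Take $B_l=B_l(\phi)$ from Proposition~\ref{p1}(a) with $g=1$ and $\delta=1$. For $z\in\cH$ and $h=S^{-1/2}z$, the bound $|\phi_l|\le1$ gives
\[
\|T_lz\|_\cH^2=\|M_lh\|_\cH^2+n\|AM_lh\|^2\le(b^2+2)\|z\|_\cH^2+2\|B_lz\|^2 .
\]
So the map $(\sqrt{b^2+2}\,z,\sqrt2B_lz)\mapsto T_lz$ extends to a contraction $(W_1,W_2)$ from $\cH\oplus L^2(P_X)$ to $\cH$. Take $T_l'=\sqrt{b^2+2}\,W_1$ and $T_l''=\sqrt2W_2B_l$.
\end{proof}

The second consequence bounds the effective dimension $N$ by the regression risk. This is the only step that uses Assumption~\ref{a2}.

\begin{proposition}\label{p3}
Under Assumption~\ref{a2}, there are constants $\varepsilon,C_*>0$ such that $N\le C_*nR_n$ for $\cH=\cH_\omega$ and every $0<\omega\le\varepsilon$.
\end{proposition}

\begin{proof}
Take a singular system $\sqrt nAz_j=\lambda_ju_j$ with $\lambda_j>0$. Extend $(u_j)$ to an orthonormal basis of $L^2(P_X)$, and put $\lambda_j=0$ and $z_j=0$ for the added indices. Let
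\[
t_j=\frac{\lambda_j^2}{1+\lambda_j^2},\qquad \nu=\Big(\sum_jt_ju_j^2\Big)P_X .
\]
The measure $\nu$ has mass $N$, and $\|\sqrt n\,\varphi AS^{-1/2}\|_\HS^2=\int\varphi^2d\nu$ for bounded $\varphi$. Therefore
\begin{equation}\label{eq:diff}
\int(\phi_l-\phi_l')^2d\nu=\|B_l(\phi)-B_l(\phi')\|_\HS^2\le2\|B_l(\phi)\|_\HS^2+2\|B_l(\phi')\|_\HS^2 .
\end{equation}
We claim that also
\begin{equation}\label{eq:conc}
\int(\phi_l-y_{0,l})^2d\nu\le4\|B_l(\phi)\|_\HS^2+4\|M_l-y_{0,l}I\|^2N .
\end{equation}
To see this, put $F_{ij}=\langle(\phi_l-y_{0,l})u_j,u_i\rangle$ and $G_{ij}=\langle(M_l-y_{0,l}I)z_j,z_i\rangle_\cH$. Subtracting $y_{0,l}$ from both $M_l$ and $\phi_l$ leaves $B_l(\phi)$ unchanged, so
\[
B_{ij}:=\langle B_l(\phi)z_j,u_i\rangle=\frac{\lambda_iG_{ij}-\lambda_jF_{ij}}{\sqrt{1+\lambda_j^2}} .
\]
When $\lambda_i\le\lambda_j$, this implies $t_jF_{ij}^2\le2B_{ij}^2+2t_jG_{ij}^2$. When $\lambda_i>\lambda_j$, the symmetry of $F$ gives $t_jF_{ij}^2\le t_iF_{ji}^2$. Hence
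\[
\int(\phi_l-y_{0,l})^2d\nu=\sum_{i,j}t_jF_{ij}^2\le2\sum_{\lambda_i\le\lambda_j}t_jF_{ij}^2\le4\sum_{i,j}B_{ij}^2+4\sum_jt_j\sum_iG_{ij}^2,
\]
which proves \eqref{eq:conc}.

Now put $\tau=\rho_0/\|y_1\|_s$, $g^{(0)}=1$ and $g^{(l)}=1+\tau y_l$. Let $f^{(0)},\dots,f^{(d)}$ be the corresponding regression functions. Then
\[
f^{(l)}_l-f^{(0)}_l=\frac{\tau\Var_P(Y_l\mid X)}{1+\tau f_l^{(0)}}\ge\frac{2\tau}3\Var_P(Y_l\mid X).
\]
Assumption~\ref{a2} says that $\sum_l\Var_P(Y_l\mid X)+|f^{(0)}-y_0|^2\ge v_0$. So for some $c_0>0$ depending only on $v_0,\tau,d$,
\[
\sum_l\big(f^{(l)}_l-f^{(0)}_l\big)^2+\sum_l\big(f^{(0)}_l-y_{0,l}\big)^2\ge2c_0\qquad P_X\text{-almost surely}.
\]
Apply Proposition~\ref{p1}(a) to $g^{(0)},\dots,g^{(d)}$, obtaining $\phi^{(0)},\dots,\phi^{(d)}$. If $\delta$ is a small enough constant, the last inequality holds for these functions with right side $c_0$. Integrating it over $\nu$ and using \eqref{eq:local}, \eqref{eq:diff} and \eqref{eq:conc} gives
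\[
c_0N\le CnR_n+4d(s+d+1)^2\varepsilon^2N .
\]
Choose $\varepsilon$ so that $I_\varepsilon\subset\cY$ and the last term is at most $c_0N/2$.
\end{proof}

The next proposition works in the opposite direction: a small regression risk forces many singular values to be large.

\begin{proposition}\label{p4}
Suppose that Assumption~\ref{a1} holds. Fix a cube $I_\varepsilon\subset\cY$, let $\cH=\cH_\varepsilon$, and let $\tilde\sigma_1\ge\tilde\sigma_2\ge\cdots$ be the singular values of $A:\cH\to L^2(P_X)$. For all $n,k\ge1$, with $C$ depending also on the cube,
\begin{equation}\label{eq:det}
\sum_{i=1}^{D_k}\log\frac{n}{1+n\tilde\sigma_i^2}\le\frac{d}{d+1}\,kD_k\log\Big(C\Big(1+\frac{nR_n}{k^d}\Big)\Big).
\end{equation}
\end{proposition}

\begin{proof}
For a polynomial $q$, let $\tilde q\in\cH$ represent the functional $h\mapsto\int qh\,dP_Y$. Define the Hilbertian norm $\|q\|_*=\|S^{-1/2}\tilde q\|_\cH$. By \eqref{eq:mean} and $\widetilde{y_lq}=M_l^*\tilde q$,
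\begin{equation}\label{eq:dual}
\|1\|_*^2\le1/n,\qquad \|y_lq\|_*=\|T_l^*S^{-1/2}\tilde q\|_\cH .
\end{equation}
Order the monomials by degree and then lexicographically. Let $a_\alpha$ be the squared $\|\cdot\|_*$-distance from $y^\alpha$ to the span of its predecessors. The product $\prod_{|\alpha|\le k}a_\alpha$ is the Gram determinant of the monomials of degree at most $k$. We bound it from both sides.

\emph{Lower bound.} Let $\chi\ge0$ be smooth, supported in $I_\varepsilon$ and equal to $1$ on $I_{\varepsilon/2}$. Let $q$ have degree at most $k$ and coefficient vector of Euclidean norm $1$. Lemma~\ref{l:poly} gives $\int q^2\chi\,dP_Y\ge C^{-k}$, while $\|q\chi\|_\cH\le C^k$. Testing with $h=q\chi$ shows that $\|\tilde q\|_\cH\ge C^{-k}$. In particular, $\|\cdot\|_*$ is indeed a norm, and the vectors $\widetilde{y^\alpha}$, $|\alpha|\le k$, have Gram determinant at least $C^{-kD_k}$ in $\cH$. By the min--max principle, the compression of $S^{-1}$ to their span has determinant at least $\prod_{i\le D_k}(1+n\tilde\sigma_i^2)^{-1}$. Thus
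\begin{equation}\label{eq:detlow}
\sum_{|\alpha|\le k}\log a_\alpha\ge-CkD_k-\sum_{i=1}^{D_k}\log(1+n\tilde\sigma_i^2).
\end{equation}

\emph{Upper bound.} Let $q_\alpha$ be the Gram--Schmidt orthonormal polynomials for $\|\cdot\|_*$, so that $q_\alpha$ has leading term $a_\alpha^{-1/2}y^\alpha$. Let $\be_l$ be the $l$th unit vector. Multiplication by $y_l$ preserves the order of monomials, so $y_lq_\alpha$ has leading term $a_\alpha^{-1/2}y^{\alpha+\be_l}$. Hence $\|y_lq_\alpha\|_*^2\ge a_{\alpha+\be_l}/a_\alpha$. The vectors $S^{-1/2}\tilde q_\alpha$ are orthonormal in $\cH$. So \eqref{eq:dual} and Proposition~\ref{p2} give, for $j\ge1$,
\begin{equation}\label{eq:edges}
\sum_{i=0}^{j-1}\gamma_i\le C(j^d+nR_n),\qquad\text{where }\ \gamma_i=\sum_{|\alpha|=i}\sum_{l=1}^d\frac{a_{\alpha+\be_l}}{a_\alpha}.
\end{equation}

Consider the P\'olya walk that starts at $\alpha^0=0$ and moves from $\alpha$ to $\alpha+\be_l$ with probability $(\alpha_l+1)/(|\alpha|+d)$. By induction, $\alpha^i$ is uniform on the $m_i=\binom{i+d-1}{d-1}$ indices of degree $i$. Jensen's inequality gives
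\[
\E\log(a_{\alpha^{i+1}}/a_{\alpha^i})\le\log(\gamma_i/m_i).
\]
Sum this over $i<j$. Since $m_i\ge(i+1)^{d-1}/(d-1)!$, we have $\prod_{i<j}m_i\ge(cj^{d-1})^j$. Together with $a_0\le1/n$, \eqref{eq:edges} and the arithmetic--geometric mean inequality, this yields
\[
\frac1{m_j}\sum_{|\alpha|=j}\log a_\alpha\le-\log n+j\log\Big(C\Big(1+\frac{nR_n}{j^d}\Big)\Big).
\]
For $j\le k$, the last term is at most $j\log(1+nR_n/k^d)+Ck$, because $j\log(k/j)\le k$. Multiply by $m_j$ and sum, using $\sum_{j=0}^km_j=D_k$ and $\sum_{j=0}^kjm_j=\frac d{d+1}kD_k$. We obtain
\[
\sum_{|\alpha|\le k}\log a_\alpha\le-D_k\log n+\frac d{d+1}kD_k\log\Big(1+\frac{nR_n}{k^d}\Big)+CkD_k .
\]
Comparison with \eqref{eq:detlow} proves \eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
(i) Take $\varepsilon$ from Proposition~\ref{p3} and $\cH=\cH_\varepsilon$. Let $k=\lceil C_1(1+nR_n)^{1/d}\rceil$. By Proposition~\ref{p3}, the constant $C_1\ge1$ can be chosen so that $D_k\ge k^d/d!\ge4N$. At most $2N\le D_k/2$ indices satisfy $n\tilde\sigma_i^2>1$, and $\tilde\sigma_1\le b$. The left side of \eqref{eq:det} is therefore at least
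\[
D_k\big(\log n-\log2-\tfrac12\log(1+b^2n)\big)\ge D_k\big(\tfrac12\log n-C\big).
\]
Since $nR_n\le k^d$, the right side is at most $CkD_k$. Hence $k\ge c\log n$ for large $n$, which proves (i).

(ii) Project the estimators onto $\cY$, which does not increase their risks. For each $n$ the risk is then continuous in $\eta\in\cW$. For an integer $m$, let $\cW_m$ be the closed set of ratios whose risk is at most $mr_n$ for all $n\ge m$. It suffices to show that $\cW_m$ has empty interior in $\cW$.

Otherwise the interior contains some $\eta^0$ with $\|\eta^0-1\|_s<\rho$. Since $H^s$ is an algebra, there is $\rho'>0$ such that $\cW_m$ contains every $\eta^0g$ with $\int g\eta^0dP_Y=1$ and $\|g-1\|_s\le\rho'$. The distribution $\eta^0P$ satisfies Assumptions~\ref{a1} and~\ref{a2}, with $v_0/3$ in place of $v_0$. Part (i), applied to $\eta^0P$ with radius $\rho'$, gives a contradiction.

(iii) Assumption~\ref{a2} holds by case (b) of the remark. Let $q$ be the mass function of $Q_\eta$, let $\hat q$ be its empirical version, and put $\Delta=\hat q-q$. The test conditional mean of $z_l$ is $g(x)=q(x+\be_l)/q(x)\in[0,1]$. Estimate it by $\hat g(x)=\min\{1,\hat q(x+\be_l)/\hat q(x)\}$, with $\hat g(x)=0$ if $\hat q(x)=0$. We have $\hat q(x)|\hat g(x)-g(x)|\le|\hat q(x+\be_l)-g(x)\hat q(x)|$, and so
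\[
q(x)|\hat g(x)-g(x)|\le|\Delta(x+\be_l)|+2|\Delta(x)| .
\]
Since $\E\Delta(x)^2\le q(x)/n$ and $q(x+\be_l)\le q(x)\le(3/4)^{x_1+\dots+x_d}$,
\[
q(x)\,\E(\hat g(x)-g(x))^2\le\min\{9/n,\ (3/4)^{x_1+\dots+x_d}\}.
\]
The sum over $x$ is at most $C(\log n)^d/n$. As $y_l=4z_l-2$, this proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

\begin{proof}
Apply Proposition~\ref{p4} with $I_\varepsilon=\cY$. The embedding $\cH\to H^s$ is bounded, so $\tilde\sigma_i\le C\sigma_i$. Exponentiating \eqref{eq:det} gives \eqref{eq:spectral}.

In the exponential family, $\psi$ is finite and convex on the cube, hence bounded. The conditional density of $Y$ is thus proportional to $e^{\langle x,y\rangle}w(y)$, with $w$ bounded above and away from zero. Its normalizing constant is at least $c$, by Jensen's inequality. Replace $e^{\langle x,y\rangle}$ in the numerator of $Ah(x)$ by its Taylor polynomial of degree $j-1$. This gives an operator of rank at most $D_{j-1}$. The Taylor remainder is at most $(\sqrt d|x|)^j(1+e^{\langle x,y\rangle})/j!$, so the error at $x$ is at most $C\|h\|_\infty(\sqrt d|x|)^j/j!$. Therefore
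\[
\sigma_i^2\le\frac{C^j\,\E_P|X|^{2j}}{(j!)^2}\le C^jj^{-\beta j}\qquad(i>D_{j-1}).
\]
Let $k$ be the largest integer with $k^{\beta k}\le n$, so that $k\asymp\log n/\log\log n$. For $j\le k$ the same bound holds for $\sigma_i^2+1/n$, with a larger $C$. Also $\sigma_1\le C$. With $m_j=D_j-D_{j-1}$ as before,
\[
-\sum_{i=1}^{D_k}\log\Big(\sigma_i^2+\frac1n\Big)\ge\beta\sum_{j=1}^kjm_j\log j-CkD_k\ge\frac{\beta d}{d+1}kD_k\log k-CkD_k .
\]
Now \eqref{eq:spectral} gives $1+nR_n/k^d\ge ck^\beta$, which proves \eqref{eq:expfam}.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

In this subsection and the next, $d=1$ and Assumption~\ref{a1} holds. We first show that control of moments yields an estimator of the ratio.

\begin{proposition}\label{p5}
Let $k\ge1$. Suppose that for $0\le j\le k$ and all $h\in H^s$,
\[
\Big|\int y^jh\,dP_Y\Big|\le\xi\,\big(\|h\|_s^2+n\|Ah\|^2\big)^{1/2}.
\]
Then $E_n\le Ck^{-2s}+C^k\xi^2$.
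\end{proposition}

\begin{proof}
By the Riesz theorem there is $u_j\in H^s$ with $\|u_j\|_s^2+n\|Au_j\|^2\le\xi^2$ and
\[
\int y^jh\,dP_Y=\langle u_j,h\rangle_s+n\langle Au_j,Ah\rangle\qquad(h\in H^s).
\]
The statistic $\sum_{i=1}^nAu_j(X_i')$ has mean $n\langle Au_j,A\eta\rangle$. It therefore estimates $\int y^j\eta\,dP_Y$ with bias at most $\xi\|\eta\|_s$ and variance at most $\frac32\xi^2$.

The $L^2(P_Y)$-projection of $\eta$ onto the polynomials of degree at most $k$ is a linear function of these $k+1$ moments. By Lemma~\ref{l:poly}, this linear map has norm at most $C^k$, and the projection is within $Ck^{-s}$ of $\eta$. Substitute the estimated moments.
\end{proof}

\begin{proposition}\label{p6}
For all $n,k\ge1$,
\begin{equation}\label{eq:converse}
E_n\le Ck^{-2s}+n^{-1/2}C^k\Big(1+\frac{nR_n}k\Big)^k .
\end{equation}
\end{proposition}

\begin{proof}
Take $\cH=H^{s+1}$ and write $T=S^{1/2}MS^{-1/2}=T'+T''$ as in Proposition~\ref{p2}. Put $\tau=\|T''\|_\HS$ and $b'=\max\{1,\|M\|,\|T'\|\}$, and complexify $\cH$. For complex $|t|\le1/(2b')$,
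\[
I-tT=(I-tT')(I-V(t)),\qquad V(t)=t(I-tT')^{-1}T'',\qquad\|V(t)\|_\HS\le2|t|\tau .
\]
The operator $I-tT$ is invertible, since it is similar to $I-tM$. By Lemma~\ref{l:carleman}, the function $u(t)=\log|\det_2(I-V(t))|$ is harmonic, with $u(0)=0$ and $u(t)\le2|t|^2\tau^2$.

Let $0<r\le1/(4b')$. The function $8r^2\tau^2-u$ is nonnegative on $|t|\le2r$, so Harnack's inequality gives $u(t)\ge-16r^2\tau^2$ for $|t|\le r$. The resolvent bound in Lemma~\ref{l:carleman} now yields
\[
\|(I-tT)^{-1}\|\le4e^{18r^2\tau^2}\qquad(|t|\le r).
\]
By Cauchy's estimate, $\|T^j\|\le4r^{-j}e^{18r^2\tau^2}$. Choosing $r=(16b'^2+\tau^2/k)^{-1/2}$ gives
\[
\|T^j\|\le\Theta:=C^k(1+nR_n/k)^{k/2}\qquad(0\le j\le k).
\]
Apply \eqref{eq:mean} to $M^jh$, and note that $S^{1/2}M^j=T^jS^{1/2}$. For $h\in H^{s+1}$ we get
\begin{equation}\label{eq:mom}
\Big|\int y^jh\,dP_Y\Big|\le\Theta\big(n^{-1/2}\|h\|_{s+1}+\|Ah\|\big).
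\end{equation}

Now let $h\in H^s$. Extend it to the line and remove the frequencies above $n^{1/4}$. The resulting function $h^\circ$ satisfies $\|h^\circ\|_{s+1}\le Cn^{1/4}\|h\|_s$ and $\|h-h^\circ\|_{L^2(P_Y)}\le Cn^{-1/4}\|h\|_s$. Apply \eqref{eq:mom} to $h^\circ$, and use that $A$ is a contraction from $L^2(P_Y)$ to $L^2(P_X)$. This gives the hypothesis of Proposition~\ref{p5} with $\xi=C\Theta n^{-1/4}$.
\end{proof}

All the remaining examples come from one family. Let $P_Y$ be uniform and let $L_j$ be the Legendre polynomials, so that $|L_j|\le1$. Given positive nonincreasing weights $(w_j)_{j\ge1}$ with sum $1$, put $w_0=1$ and
\begin{equation}\label{eq:channel}
P\big(X=(j,\pm)\mid Y=y\big)=\frac{w_j}2\Big(1\pm\frac{L_j(y)}2\Big),\qquad j\ge1 .
\end{equation}
The conditional density of $Y$ is at most $3/4$, so both assumptions hold.

\begin{proposition}\label{p7}
For the channel \eqref{eq:channel} and all $n,k\ge1$,
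\[
R_n\le C\Big(\frac1n\sum_{j=1}^k\frac{w_{j-1}}{w_j}+w_kk^{-2s-1}\Big),\qquad
E_n\le C\Big(\frac1n\sum_{j=1}^k\frac j{w_j}+k^{-2s}\Big).
\]
If $\sum_{j>k}w_j\le1/n$, then $E_n\ge ck^{-2s}$.
\end{proposition}

\begin{proof}
Let $\mu_j=\int L_j\eta\,dP_Y$. Then $\mu_0=1$, $\eta=\sum_j(2j+1)\mu_jL_j$, and $\sum_{j>k}(2j+1)\mu_j^2\le Ck^{-2s}$. For $1\le j\le k$, estimate $\mu_j$ by $2/w_j$ times the difference of the empirical frequencies of $(j,+)$ and $(j,-)$, clipped to $[-1,1]$. For $j>k$, estimate it by $0$. The mean squared errors satisfy $\Delta_j\le4/(nw_j)$ for $1\le j\le k$, and $\Delta_j=\mu_j^2$ for $j>k$. Parseval's identity gives the upper bound on $E_n$.

The Legendre recurrence gives
\[
f_\eta(j,\pm)=\Big(\mu_1\pm\frac{(j+1)\mu_{j+1}+j\mu_{j-1}}{2(2j+1)}\Big)\Big/\Big(1\pm\frac{\mu_j}2\Big).
\]
This is uniformly Lipschitz in its arguments on $[-1,1]$. The index $j$ has test probability $w_j$. By monotonicity of the weights, the plug-in predictor has risk at most $C\sum_{j\ge1}w_{j-1}\Delta_j$, which gives the bound on $R_n$.

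For the last claim, the span of $\cos(\pi iy)$, $0\le i\le k+1$, contains some $h\ne0$ orthogonal to $L_0,\dots,L_k$. Normalize it by $\|h\|_s=\rho$. Then $1+h\in\cW$, $\|h\|_{L^2(P_Y)}\ge ck^{-s}$ and $\|Ah\|^2\le\frac1{16}\sum_{j>k}w_j$. Apply Lemma~\ref{l:lecam}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Clip any ratio estimator to $[1/2,3/2]$. Then
\[
|f_{\hat\eta}-f_\eta|=\frac{|A(y(\hat\eta-\eta))-f_\eta A(\hat\eta-\eta)|}{A\hat\eta}\le4A|\hat\eta-\eta| .
\]
So $R_n\le CE_n$, which is the upper bound.

For the lower bound, we first show that
\begin{equation}\label{eq:JR}
J_n\le C(1+nR_n).
\end{equation}
Take $\varepsilon$ and $C_*$ from Proposition~\ref{p3}. Define $\omega$ by $\varepsilon/\omega=2(1+C_*nR_n)$, and let $\cH=\cH_\omega$. The interval $I_\varepsilon$ contains at least $\varepsilon/\omega$ disjoint translates of a fixed smooth bump rescaled to width $\omega$. On their span, $\|h\|^2_{L^2(P_Y)}\ge c\,\omega^{2s+1}\|h\|_\cH^2$. Imposing $\bar h=0$ removes at most one dimension. By the min--max principle, the operator in Proposition~\ref{p1}(b) satisfies $\Lambda^*\Lambda\succeq c\,\omega^{2s+1}\Pi$ for an orthogonal projection $\Pi$ of rank at least $\varepsilon/\omega-1$. Therefore
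\[
E_n\ge c\,\omega^{2s+1}\Tr(\Pi S^{-1})\ge c\,\omega^{2s+1}(\varepsilon/\omega-1-N)\ge c\,\omega^{2s},
\]
which is \eqref{eq:JR}.

Next take $k=\lceil C_2J_n\rceil$, with $C_2\ge1$ so large that the first term of \eqref{eq:converse} is at most $E_n/2$. The second term is then at least $J_n^{-2s}/2\ge C^{-k}$. Taking $k$th roots gives $1+nR_n/k\ge c\,n^{1/(2k)}$. Since $k\asymp J_n$,
\[
J_n+nR_n\ge cJ_nn^{c/J_n}.
\]
For large $n$, Theorem~\ref{t1} gives $nR_n\ge1$, and then \eqref{eq:JR} gives $J_n\le CnR_n$. This proves \eqref{eq:tradeoff}.

Finally, take $w_j\propto j^{-a}$ with $a=1/\vartheta-2s-2>1$, and $k=\lceil n^\vartheta\rceil$. Proposition~\ref{p7} gives $nR_n\le Ck$ and $J_n\ge ck$. Together with $J_n\le CnR_n$, this shows that $J_n\asymp nR_n\asymp n^\vartheta$.
\end{proof}

\subsection{Proof of Theorem~\ref{t4}}

Proposition~\ref{p6} uses the regression risk at a single sample size, which is not enough for slow rates. The next inequality can be applied at a different sample size for each moment.

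\begin{proposition}\label{p8}
For all $m\ge1$ and $h\in H^s$,
\[
\|A(yh)\|\le\|Ah\|+C_3\sqrt{R_m}\,\big(\|h\|_s+\sqrt m\,\|Ah\|\big).
\]
\end{proposition}

\begin{proof}
Since $|f_1|\le1$, it suffices to bound $\|A(yh)-f_1Ah\|$ by the second term. Replacing $h$ by $h-\bar h$ does not change this norm, does not increase $\|Ah\|$, and increases $\|h\|_s$ by at most a constant factor. So assume that $\bar h=0$ and, by homogeneity, that $\|h\|_s+\sqrt m\|Ah\|=\min\{\rho,1/2\}$. Then $1+h\in\cW$, and Lemma~\ref{l:lecam} gives
\[
R_m\ge c\|f_{1+h}-f_1\|^2=c\,\Big\|\frac{A(yh)-f_1Ah}{1+Ah}\Big\|^2\ge c\|A(yh)-f_1Ah\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
(i) Write $K=K(n)$, and let $\kappa=\max\{1+2C_3,\|M\|_{H^s\to H^s}\}$. Suppose that $\|h\|_s^2+n\|Ah\|^2\le1$, and put $h_j=\kappa^{-j}y^jh$. Then $\|h_j\|_s\le1$. We claim that $\|Ah_j\|\le n_j^{-1/2}$ for $j\le K$. This holds for $j=0$. If it holds for some $j<K$, Proposition~\ref{p8} with $m=n_j$ gives
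\[
\|Ah_{j+1}\|\le\kappa^{-1}\big(n_j^{-1/2}+2C_3\sqrt{R_{n_j}}\big)\le n_{j+1}^{-1/2}.
\]
Since $n_j\ge2^{K-j}$, it follows that
\[
\Big|\int y^jh\,dP_Y\Big|\le\kappa^j\|Ah_j\|\le(2\kappa)^j2^{-K/2}.
\]
Proposition~\ref{p5} now gives $E_n\le Ck^{-2s}+C^k2^{-K}$ for $1\le k\le K$. Taking $k$ to be a small constant multiple of $K$ proves $J_n\ge cK$ for large $K$. For bounded $K$ this follows from $J_n\ge1$.

If $R_n\to0$, then each $n_j$ tends to infinity with $n$. Hence $K(n)\to\infty$ and $E_n\to0$. The reverse implication follows from $R_n\le CE_n$, whose proof did not use Assumption~\ref{a2}.

If $Ah=0$ for some $h\ne0$, then $\bar h=0$. The ratios $1$ and $1+th$ lie in $\cW$ for small $t$ and give the same test input distribution, so $E_n\not\to0$. If $A$ is injective, compactness of the unit ball of $H^s$ in $L^2(P_Y)$ gives
\[
\sup\{\|h\|_{L^2(P_Y)}:\ \|h\|_s\le1,\ \|Ah\|\le n^{-1/2}\}\to0 .
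\]
By Proposition~\ref{p5}, $\limsup_nE_n\le Ck^{-2s}$ for every $k$, so $E_n\to0$.

(ii) For the first two rows, apply \eqref{eq:converse} with $k=\lfloor c_1k_n\rfloor$. If $c_1$ is small enough, then $C^k(1+nR_n/k)^k\le n^{1/4}$ for large $n$, and the claim follows. In the third row, $n_{j+1}\ge n_j^{\beta/2}$ as long as $n_j$ exceeds a constant, so $K(n)\ge c\log\log n$. In the fourth row, $n_{j+1}\ge\log\log n_j$ as long as $n_j$ exceeds a constant, so $K(n)\ge c\log^*n$. In both cases (i) applies.

(iii) We use the channel \eqref{eq:channel} and the bound on $R_n$ in Proposition~\ref{p7}.
\begin{enumerate}
\item Take $w_j=2^{-j}$ and $k=\lceil\log_2n\rceil$. Then $R_n\le Ck/n$.
\item Take $w_j\propto(j!)^{1-\beta}$ and the least $k$ with $w_k\le1/n$. Then $k\asymp\log n/\log\log n$ and $R_n\le Ck^\beta/n$.
\item Take $w_j\propto\exp(-\beta^{-j})$, so that $w_{j-1}\asymp w_j^\beta$, and the largest $k$ with $w_k\ge1/n$. The sum is bounded by a constant times its last term, so $R_n\le C(w_k^{\beta-1}/n+w_{k+1}^\beta)\le Cn^{-\beta}$.
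\item Take $w_j\propto1/t_j$, where $t_{j+1}=\exp(t_j^{1/\beta})$ and $t_1$ is so large that $t_{j+1}\ge t_j^2$ and $t_{j+2}\ge e^{t_j}$ for all $j$. With the largest $k$ such that $t_k\le n$, for large $n$,
\[
R_n\le C\Big(\frac{t_k}{n(\log t_k)^\beta}+(\log t_{k+1})^{-\beta}\Big)\le C(\log n)^{-\beta}.
\]
\end{enumerate}
In each case the least $k\ge1$ with $\sum_{j>k}w_j\le1/n$ is $O(k_n)$. So $E_n\ge ck_n^{-2s}$ by Proposition~\ref{p7}, and (ii) gives the matching upper bound.
\end{proof}

\subsection{Auxiliary Lemmas}

The following standard results were used above.

\begin{lemma}[van Trees inequality; see Gill and Levit, 1995]\label{l:vt}
Let $\theta_1,\theta_2,\dots$ be independent, with a common continuously differentiable density on a compact interval that vanishes at the endpoints and has Fisher information $\mathcal I_0<\infty$. Let $h=(h_i)$ be a finitely supported direction. Suppose that the density $p_\theta$ of the data, relative to a fixed probability measure, is bounded away from zero. Suppose also that $p_\theta$ and $\Psi(\theta)$ are bounded and have bounded continuous partial derivatives in the coordinates where $h_i\ne0$. Then every estimator satisfies
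\[
(\E\,\partial_h\Psi)^2\le\Big(\E(\partial_h\log p_\theta)^2+\mathcal I_0\sum_ih_i^2\Big)\,\E(\hat\Psi-\Psi)^2 .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the sum of the likelihood score and the prior score in direction $h$. These two scores are uncorrelated, so $\E Z^2$ is the first factor on the right. Integration by parts in finitely many coordinates gives $\E[(\hat\Psi-\Psi)Z]=\E\,\partial_h\Psi$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Le Cam's two-point bound]\label{l:lecam}
If $1+h\in\cW$ and $n\|Ah\|^2\le1/2$, then $E_n\ge c\|h\|^2_{L^2(P_Y)}$ and $R_n\ge c\|f_{1+h}-f_1\|^2$.
\end{lemma}

\begin{proof}
The $\chi^2$-divergence of $Q_{1+h}^{\otimes n}$ from $Q_1^{\otimes n}$ is $(1+\|Ah\|^2)^n-1\le1$. So the minimum of these two measures has mass at least $1/2$. Integrate the inequality $\|u-u_0\|^2+\|u-u_1\|^2\ge\frac12\|u_0-u_1\|^2$ against that minimum, where $u$ is the estimate and $u_0,u_1$ are the two targets. For $R_n$, also use $Q_\eta\ge P_X/2$.
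\end{proof}

\begin{lemma}[Carleman; see Dunford and Schwartz, 1963, Section XI.6]\label{l:carleman}
For a Hilbert--Schmidt operator $V$ with eigenvalues $\lambda_i$, let $\det_2(I-V)=\prod_i(1-\lambda_i)e^{\lambda_i}$. This determinant is analytic along analytic Hilbert--Schmidt families, vanishes exactly when $I-V$ is not invertible, and satisfies $|\det_2(I-V)|\le\exp(\frac12\|V\|_\HS^2)$. When $I-V$ is invertible,
\[
|{\det}_2(I-V)|\ \|(I-V)^{-1}\|\le\exp\big(\tfrac12(1+\|V\|_\HS^2)\big).
\]
\end{lemma}

\begin{lemma}[Polynomials]\label{l:poly}
Let $k\ge1$ and fix a cube $U\subset\mathbb R^d$. The coefficient vector of a polynomial $q$ of degree at most $k$ has Euclidean norm at most $C^k\|q\|_{L^2(U)}$, where $C$ depends on $U$. Every $h\in H^s([-1,1])$ is within $Ck^{-s}\|h\|_s$ in $L^2$ of a polynomial of degree at most $k$.
\end{lemma}

\begin{proof}
For the first claim, expand $q$ in the orthonormal tensor Legendre basis of $U$. By the three-term recurrence, its members of degree at most $k$ have coefficient vectors of norm at most $C^k$. The second claim is Jackson's inequality in $L^2$.
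\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arnoldi, W. E. (1951). The principle of minimized iterations in the solution of the matrix eigenvalue problem. \emph{Quarterly of Applied Mathematics} 9, 17--29.

Azizzadenesheli, K. (2020). Importance weight estimation and generalization in domain adaptation under label shift. arXiv:2011.14251.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.

Dunford, N. and Schwartz, J. T. (1963). \emph{Linear Operators, Part II}. Interscience.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19, 1257--1272.

Garg, S., Wu, Y., Balakrishnan, S. and Lipton, Z. C. (2020). A unified view of label shift estimation. \emph{NeurIPS}. arXiv:2003.07554.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

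Gogolashvili, D. (2026). Importance weighting correction of regularized least-squares for target shift. arXiv:2210.09709.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Annals of Statistics} 37, 1647--1684.

Kim, H., Zhang, X., Zhao, J. and Tian, Q. (2024). ReTaSA: a nonparametric functional estimation approach for addressing continuous target shift. arXiv:2401.16410.

Lee, S., Ma, Y. and Zhao, J. (2023). Doubly flexible estimation under label shift. arXiv:2307.04250.

Lipton, Z. C., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. \emph{ICML}.

Liu, R.-R. and Guo, Z.-C. (2026). Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.

Maity, S., Sun, Y. and Banerjee, M. (2022). Minimax optimal approaches to the label shift problem in non-parametric settings. \emph{Journal of Machine Learning Research} 23. arXiv:2003.10443.

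Nguyen, T. D., du Plessis, M. C. and Sugiyama, M. (2016). Continuous target shift adaptation in supervised learning. \emph{Asian Conference on Machine Learning}.

Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Annals of Statistics} 52.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proceedings of the Third Berkeley Symposium} 1, 157--163.

Saerens, M., Latinne, P. and Decaestecker, C. (2002). Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. \emph{Neural Computation} 14, 21--41.

Singh, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. \emph{Annals of Statistics} 7, 890--902.

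Talenti, G. (1987). Recovering a function from a finite number of moments. \emph{Inverse Problems} 3, 501--517.

Zhang, K., Sch\"olkopf, B., Muandet, K. and Wang, Z. (2013). Domain adaptation under target and conditional shift. \emph{ICML}.

\endgroup
\end{document}
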